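# Lower Bounds on Data Migration for Online Partitioning in Distributed Block-diagonal Approximation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of distributed block-diagonal approximation methods depends on how the training instances are divided among the machines. Lee and Chang suggested choosing this division online, as the data arrive. We determine how much data migration this requires for ridge regression with a fixed number of machines, each with 50% spare capacity.

Suppose that a stream of $l$ unit-norm instances has a balanced partition with block condition number at most a known $\kappa_0\ge2$. For every $\epsilon>0$, all large $l$, and every integer $c\ge1$ up to a small multiple of $\log l/\log\log l$, we construct streams with regularization parameter $\kappa_0^{-c}$ on which a deterministic algorithm needs $l^{2-\epsilon}$ migrations to keep the condition number below $\kappa_0^c/l$ at all times. This nearly matches the cost of repartitioning everything after each arrival.

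Conversely, for $\kappa_0\ge l$ and with unlimited computation, $O(l\log l)$ migrations maintain condition number $\kappa_0^{O(\log l)}$. In this regime the exponent is therefore optimal up to a factor $O(\log\log l)$. The same conclusion holds for randomized algorithms that make polylogarithmically many migrations per instance.

## 1 Introduction

When training data are spread over several machines, a natural way to save communication is to let each machine use only the curvature information in its own instances. Lee and Chang [1] developed this idea into the block-diagonal approximation method (BDA) for the dual of regularized empirical risk minimization.

We consider the simplest problem in their framework. Given instances $X=[x_1,\dots,x_l]$, labels $y\in\mathbb R^l$, and $\lambda>0$, ridge regression solves
$$\min_w\ \frac\lambda2\|w\|^2+\frac12\|X^Tw-y\|^2 .$$
Its dual is
$$\min_\alpha\ f(\alpha):=\frac1{2\lambda}\alpha^TH\alpha-y^T\alpha,\qquad H:=X^TX+\lambda I. \tag{1}$$
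BDA discards the entries of $H$ that join instances on different machines and uses the remainder as a preconditioner. The resulting *block condition number* governs the number of communication rounds.

The discussion in [1, Section 8] observes that a better partition would make BDA faster, but that moving stored data is expensive. It proposes partitioning the instances online as they are streamed in. In this paper, we study how far this proposal can go.

Some migration is unavoidable. If the first instances are orthonormal and too numerous for one machine, two of them must be separated. The next instance can be their normalized sum, which raises the block condition number to order $1/\lambda$. This particular mistake is cheap to repair. More generally, if the data split evenly into exactly orthogonal groups, the problem is one of tracking connected components, and $O(\log l)$ migrations per instance suffice.

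We show that the situation is very different when the groups are only approximately orthogonal. A single static partition may be well conditioned throughout the stream, while an online algorithm must keep moving a large part of the data.

**Contributions.** Let $\kappa_0\geq 2$ bound the block condition number of the best balanced partition. Fix the number of machines, and put $\Lambda:=\log l/\log\log l$.

1. For integers $1\le c\le\delta(\epsilon)\Lambda$ and $\lambda=\kappa_0^{-c}$, a deterministic algorithm that always keeps the condition number below $\kappa_0^c/l$ needs $l^{2-\epsilon}$ migrations (Theorem 2). This holds even if it may use any block-diagonal preconditioner. Since $l^2$ migrations suffice to maintain $\kappa_0$, the exponent of $l$ cannot be improved.
2. For integers $c,d\ge1$ with $cd\le\delta\Lambda$ and the same $\lambda$, a randomized algorithm needs $\Omega((\delta\Lambda/d)^d)$ migrations per instance, even on a stream fixed in advance (Theorem 3).
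3. For every $\lambda>0$, a deterministic algorithm with unlimited computation maintains condition number $O((l^2\kappa_0)^{\log_2l})$ with $O(\log l)$ migrations per instance (Theorem 1).

Thus, for $\kappa_0\ge l$, the worst-case deterministic cost per instance falls from nearly $l$ to $O(\log l)$ as the permitted power of $\kappa_0$ grows from order $\log l/\log\log l$ to order $\log l$.

**Notations.** We write $\|\alpha\|_H^2=\alpha^TH\alpha$. The operator $P_F$ sets all coordinates outside $F$ to zero. For $B\succ0$, $\operatorname{cond}(B^{-1}H)$ is the ratio of the extreme eigenvalues of $B^{-1}H$.

The degree of $p:\{0,1\}^\Sigma\to\{0,1\}$ is that of its real multilinear representation. Expectations of such functions refer to a uniform input. The influence $\operatorname{Inf}_a(p)$ is the probability that flipping coordinate $a$ changes $p$. All finite fields have characteristic two, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

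**Assumptions.** The number of machines $K\ge2$ is fixed and divides $l$. The algorithm knows $l,K,\lambda$, and $\kappa_0$. It may inspect all instances received so far, and its computation is unrestricted. All instances have unit norm. Our hard streams lie in $\mathbb R^l$.

**Organization.** Section 2 defines the model, and Section 3 gives the algorithm. The lower bounds are in Section 4. Section 5 reviews related works, and Section 6 gives the consequences for BDA. Sections 7 and 8 discuss limitations and conclude. Proofs are in the appendix.

## 2 An Online Partitioning Framework

At time $t$, let $H$ be the matrix in (1) for the first $t$ instances. A partition $\pi$ assigns these instances to the machines. Let $H_\pi$ be the corresponding block-diagonal part of $H$, and define
$$\kappa(\pi):=\operatorname{cond}(H_\pi^{-1}H),\qquad \kappa_{\min}(\pi):=\inf_B\operatorname{cond}(B^{-1}H).$$
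The infimum is over all $B\succ0$ that are block diagonal for $\pi$. We state upper bounds for $\kappa$ and lower bounds for the smaller quantity $\kappa_{\min}$. Neither increases when instances are deleted, because matrix inequalities pass to principal submatrices.

**Definition 1.** A stream of $l$ instances is *admissible* if it has a partition $\pi^*$ with exactly $l/K$ instances per machine and $\kappa(\pi^*)\le\kappa_0$.

After each arrival, an *online algorithm* outputs a partition $\pi_t$ with at most $3l/(2K)$ instances on each machine. Each change of machine for an earlier instance counts as one *migration*.

We ask that $\pi_t$ be well conditioned at every time, so that training can start whenever it is requested. By recomputing the partition after every arrival, one can maintain $\kappa(\pi_t)\le\kappa_0$ with at most $l^2$ migrations.

The following inequality is used throughout. If $F$ is the set of instances on some collection of machines, then
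$$\|P_F\alpha\|_H^2\le\kappa_{\min}(\pi)\|\alpha\|_H^2\qquad\text{for all }\alpha. \tag{2}$$
Indeed, if $B$ is block diagonal and $\mu B\preceq H\preceq LB$, then
$$\|P_F\alpha\|_H^2\le L\|P_F\alpha\|_B^2\le L\|\alpha\|_B^2\le(L/\mu)\|\alpha\|_H^2 .$$

## 3 An Implementation with Few Migrations

### 3.1 Instances That Must Stay Together

Call $F\subseteq\{1,\dots,t\}$ *separable* if both $P_F$ and $I-P_F$ have operator norm at most $\sqrt{\kappa_0}$ with respect to $\|\cdot\|_H$. Two instances belong to the same *atom* if no separable set contains exactly one of them.

A separable set remains separable when restricted to an earlier time. Hence existing atoms can merge but never split. By (2), each part of $\pi^*$, restricted to the current instances, is a union of atoms. An arbitrary union of atoms need not be separable, but the loss is bounded.

**Lemma 1.** *If $F$ is a union of atoms, then $\|P_F\alpha\|_H\le(l\sqrt{\kappa_0})^{\log_2l}\|\alpha\|_H$ for all $\alpha$.*

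### 3.2 The Algorithm and Its Cost

Lemma 1 allows us to treat atoms as if they were connected components.

> **Algorithm 1.** On each arrival:
> 1. Place the new instance on any machine, as a group of its own.
> 2. Merge groups two at a time until they are the current atoms. In each merge, move the smaller group to the machine of the larger.
> 3. If some load exceeds $3l/(2K)$, reset to any assignment of the atoms with all loads at most $l/K$.

**Theorem 1.** *For every $\lambda>0$, every $\kappa_0\ge1$, and every admissible stream, Algorithm 1 makes at most $(2K+1)l(1+\log_2l)$ migrations and satisfies*
$$\kappa(\pi_t)\le K^2(l^2\kappa_0)^{\log_2l}\qquad\text{for all }t.$$

## 4 Analysis

The lower bounds are obtained in two stages. We first build data on which a well-conditioned partition must describe a consistent family of low-degree Boolean functions. We then give short sequences of arrivals that force this family to change substantially.

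Throughout this section, $\kappa_0\ge2$, $c\ge1$ is an integer, and
$$\lambda=\kappa_0^{-c}.$$
A partition is *acceptable* if
$$\kappa_{\min}(\pi)<\kappa_0^c/l. \tag{3}$$
For comparison, $H$ has condition number at most $1+l\kappa_0^c$ with no preconditioning at all.

### 4.1 Encoding Constraints by Training Instances

For a finite alphabet $\Sigma$, let $\mathcal B(\Sigma)$ be the set of vectors in $\{0,1\}^\Sigma$ with at most $2c$ ones.

**Lemma 2.** *Let $\mathcal B(\Sigma)\subseteq Z\subseteq\{0,1\}^\Sigma$. There are unit vectors $(x_z)_{z\in Z}$ whose Gram matrix $G$ has the following properties.*

1. *For each $a\in\Sigma$, the matrix $D=\operatorname{diag}((-1)^{z(a)})_{z\in Z}$ satisfies $DGD\preceq\kappa_0G$.*
2. *Suppose that these vectors belong to a data set partitioned with $\kappa_{\min}(\pi)<\kappa_0^c/(16|Z|^5)$. For any set $Q$ of machines, there is a Boolean function $p$ on $\{0,1\}^\Sigma$ of degree less than $c$ such that, for $z\in Z$, $p(z)=1$ exactly when $x_z$ is on a machine in $Q$.*

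We call this collection of vectors a *gadget*. Gadgets are combined according to a network.

**Definition 2.** A *network* has nodes $v$ with finite alphabets $\Sigma_v$, and arcs $(v,u,\varphi)$ with maps $\varphi:\Sigma_v\to\Sigma_u$. Some nodes are designated *main nodes*. They share an alphabet whose size is a power of two.

A *labeling* chooses $a_v\in\Sigma_v$ so that $\varphi(a_v)=a_u$ on every arc. A *$c$-solution* chooses Boolean functions $p_v$ on $\{0,1\}^{\Sigma_v}$, of degree at most $c$, so that on every arc
$$p_u=p_v^\varphi,\qquad\text{where } p^\varphi(z):=p(z\circ\varphi).$$

The distance between two $c$-solutions is
$$\Delta(p,p'):=\mathbb E_u\Pr_z[p_u(z)\ne p'_u(z)],$$
where $u$ is a uniform main node. We let networks grow in phases. All main nodes are present initially, and each phase adds other nodes and arcs.

**Lemma 3.** *Let $l$ be sufficiently large. Consider a growing network with alphabets of size at most $s$ and at most $N$ nodes and arcs in total. Put $R=2(s+1)^{2c}$, and assume*
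$$R\le l^{1/10},\qquad RN\le l/(100K). \tag{4}$$
*The network can be converted, phase by phase and without knowledge of later phases, into a stream with the following properties.*

1. *If the current network has a labeling, the stream so far can be completed to an admissible stream.*
2. *An acceptable partition at the end of a phase, together with any set $Q$ of machines, determines a $c$-solution $p$. If the partition obeys the capacity bound, $Q$ can be chosen so that*
$$1/5\le\mathbb E_u\mathbb E\,p_u\le4/5. \tag{5}$$
3. *If two such partitions determine $p$ and $p'$ with the same $Q$, passing from one to the other takes at least $(l/K)\Delta(p,p')$ migrations.*

We use three known facts about a Boolean function $p$ of degree at most $c$.

- **(F1)** It has a decision tree of depth at most $2c^4$. This is due to Nisan and Smolensky; see [2].
- **(F2)** Its total influence satisfies $\sum_a\operatorname{Inf}_a(p)\le c$. This follows from the Fourier formula for total influence.
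- **(F3)** Some coordinate has $\operatorname{Inf}_a(p)\ge2\operatorname{Var}(p)/c^4$. This follows from (F1) and the inequality $4\operatorname{Var}(p)\le\mathrm{depth}\cdot\max_a\operatorname{Inf}_a(p)$ of [3].

The next lemma says that identifying variables at random has little effect on such a function.

**Lemma 4.** *Let $p,p'$ be Boolean functions of degree at most $c$ on $\{0,1\}^\Sigma$. Let $\varphi:\Sigma\to\Sigma'$ be random, with $\Pr[\varphi(a)=\varphi(a')]\le\eta$ whenever $a\ne a'$. Put $\zeta=10c^8\eta$. Then, for every $a\in\Sigma$,*
$$\mathbb E_\varphi\big|\mathbb E[p^\varphi p'^\varphi]-\mathbb E[pp']\big|\le\zeta,\qquad
\mathbb E_\varphi\big|\operatorname{Inf}_{\varphi(a)}(p^\varphi)-\operatorname{Inf}_a(p)\big|\le\zeta .$$

### 4.2 Lower Bound for Deterministic Algorithms

Our initial network has at least $l$ labelings, indexed by matrices over a finite field. Any $c$-solution satisfying (5) depends noticeably on one of them. The adversary finds that matrix and excludes it with a small batch of instances, leaving the other labelings valid.

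The matrix is found one column at a time by the following form of linearity testing.

**Lemma 5.** *Let $\mathcal A\subseteq(\mathbb F_q^m)^2$ have density $\mu>0$. Assign a value $(a_1,a_2)\in\mathbb F_q^2$ to each $(h_1,h_2)\in\mathcal A$. Assign a list of at most $L$ field elements to each $h\in\mathbb F_q^m$.*

*Suppose that, for each pair in $\mathcal A$, the element $\rho_1a_1+\rho_2a_2$ is in the list of $\rho_1h_1+\rho_2h_2$ for at least $9/10$ of the nonzero $\rho\in\mathbb F_q^2$. Then there is $s\in\mathbb F_q^m$ such that the pairs in $\mathcal A$ with $(a_1,a_2)=(h_1^Ts,h_2^Ts)$ have density at least*
$$\frac{\mu^4}{2500L^3}-\frac2q$$
*in $(\mathbb F_q^m)^2$.*

This leads to our main result.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds for fixed $K$ and all sufficiently large $l$. Let $\kappa_0\ge2$, let $1\le c\le\delta\Lambda$ be an integer, and let $\lambda=\kappa_0^{-c}$.*

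*Suppose that a deterministic online algorithm satisfies $\kappa_{\min}(\pi_t)<\kappa_0^c/l$ at every time on every admissible stream. Then it makes at least $l^{2-\epsilon}$ migrations on some admissible stream.*

### 4.3 Lower Bound for Randomized Algorithms

The preceding adversary examines the current partition. For a stream fixed in advance, we instead index the labelings by multivariate polynomials. Each phase reveals one more value of a random polynomial, and the algorithm can be prepared for at most one outcome.

**Theorem 3.** *There is an absolute constant $\delta>0$ such that the following holds for fixed $K$ and all sufficiently large $l$. Let $\kappa_0\ge2$, let $c,d\ge1$ be integers with $cd\le\delta\Lambda$, and let $\lambda=\kappa_0^{-c}$.*

*Suppose that, for each admissible stream and each $t$, a randomized online algorithm satisfies $\kappa_{\min}(\pi_t)<\kappa_0^c/l$ with probability at least $2/3$. Then on some admissible stream its expected number of migrations is at least*
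$$\frac{l}{40K}\left(\frac{\delta\Lambda}{d}\right)^d .$$

For example, suppose that the budget is $(\log l)^a$ migrations per instance. Taking a fixed integer $d>a$ shows that (3) cannot be maintained with $c=\lfloor\delta\Lambda/d\rfloor$. For $\kappa_0\ge l$, randomization therefore improves the exponent in Theorem 1 by at most a factor $O_a(\log\log l)$ within this budget.

## 5 Related Works

The closest results concern online graph partitioning. Avin et al. [4] study the trade-off between communication and migration. Henzinger, Neumann, and Schmid [5], and then Henzinger et al. [6], consider graphs whose connected components can be packed onto the machines. With spare capacity and a fixed number of machines, the optimal competitive ratio is logarithmic in the capacity [6].

Their assumption corresponds to $\kappa_0=1$, with edges joining non-orthogonal instances. Steps 2 and 3 of Algorithm 1 are the small-to-large and rebalancing rules from that line of work. Theorem 2 shows that the logarithmic behavior does not extend to approximately orthogonal groups unless the condition number may be raised to a nearly logarithmic power.

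Vecharynski, Saad, and Sosonkina [7] give offline heuristics for choosing block Jacobi partitions. Mendler-Dünner and Lucchi [8] analyze random repartitioning in shared memory, where reassignment is inexpensive. The round lower bounds of Arjevani and Shamir [9] and Lee et al. [10] concern adversarial or random allocations. These works do not bound the cost of maintaining a data-dependent partition.

Several of our tools come from complexity theory.

- Representing a label by a coordinate function is the long code of Bellare, Goldreich, and Sudan [11].
- The equations $p_u=p_v^\varphi$ are the minor conditions used in promise constraint satisfaction [12].
- Lemma 5 adapts the Fourier analysis [13] of the Blum–Luby–Rubinfeld test [14].
- Theorem 3 uses the standard decoding of polynomials along lines [15].
- The halving argument in Lemma 1 follows the idea of partial identification of Wigderson and Yehudayoff [16].

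In a related spirit, Fleming and Yoshida [17] use probabilistically checkable proofs to show that approximation algorithms must be sensitive to small input changes. The connection to block condition numbers is supplied here by Lemmas 2 and 3.

## 6 Applications

Apply BDA to (1) with exact sub-problem solutions, exact line search, and a fixed block-diagonal approximation. Let $B\succ0$ be the Hessian of the sub-problem. The method is then steepest descent preconditioned by $B$. The choice $a_1=1$, $a_2=0$ in [1] gives $B=H_\pi/\lambda$.

**Corollary 1.** *Under the parameter assumptions of Theorem 2, consider a deterministic online algorithm that always makes fewer than $l^{2-\epsilon}$ migrations. There are an admissible stream and a time $t$ with the following property.*

*For every $B\succ0$ that is block diagonal for $\pi_t$, there are labels for which this version of BDA, started at zero, needs at least*
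$$\tfrac14(\kappa_0^c/l-1)\log(1/\tau)$$
*iterations to reduce the dual suboptimality by a factor $\tau\in(0,1)$. On the static partition $\pi^*$, with $B=H_{\pi^*}/\lambda$, at most $\lceil\frac14(\kappa_0+1)\log(1/\tau)\rceil$ iterations suffice for all labels and at all times.*

Take $c=\lfloor\delta\Lambda\rfloor$ and $\kappa_0=(\log l)^A$ for a large constant $A$. Then $1/\lambda$ is polynomial in $l$. For fixed $\tau$, the static partition needs polylogarithmically many communication rounds, whereas the online partition needs $l^{A\delta-1-o(1)}$.

## 7 Discussion

Our bounds leave three gaps. The permitted powers of $\kappa_0$ in Theorems 1 and 2 differ by a factor of order $\log\log l$. Theorem 1 also contains a factor $l^{O(\log l)}$, so the comparison is this close only when $\kappa_0\ge l^{\Omega(1)}$. Finally, we do not know whether randomized algorithms need polynomially many migrations per instance on streams fixed in advance.

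Algorithm 1 serves to locate the threshold. We do not claim that its atoms can be computed in polynomial time.

The lower bounds concern worst-case streams and partitions that are kept ready for training. If training takes place only once, at a known time, one final repartition costs at most $l$ migrations. Also, Corollary 1 concerns BDA with a fixed preconditioner, and does not bound the rounds of every distributed solver.

## 8 Conclusions

We studied online partitioning as a way to improve distributed block-diagonal approximation methods for ridge regression. Even when one static partition is good throughout the stream, a deterministic algorithm can need nearly quadratic data migration to stay within a large power of its condition number. For $\kappa_0\ge l$, the worst-case cost drops to $O(l\log l)$ once a logarithmic power is allowed, and this transition is located up to a factor $O(\log\log l)$.

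## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $U(N)=(l\sqrt{\kappa_0})^{\lfloor\log_2N\rfloor}$. We prove the following by induction on $N$: if $S$ is a union of $N$ atoms, $F\subseteq S$ is a union of atoms, and $\alpha$ is supported on $S$, then $\|P_F\alpha\|_H\le U(N)\|\alpha\|_H$. The cases $F=\emptyset$ and $F=S$ are immediate, and they cover $N=1$.

Call an atom $A\subseteq S$ *light* if some separable set $E\supseteq A$ contains at most $N/2$ atoms of $S$. Any two distinct atoms lie on opposite sides of a separable set, and one of these sides contains at most $N/2$ atoms of $S$. Hence at most one atom of $S$ is not light.

For a light atom $A$, the induction hypothesis on $E\cap S$ gives
$$\|P_A\alpha\|_H=\|P_AP_E\alpha\|_H\le U(\lfloor N/2\rfloor)\sqrt{\kappa_0}\,\|\alpha\|_H .$$
One of $F$ and $S\setminus F$ consists only of light atoms, and it has at most $N-1$ of them. Since $P_F\alpha=\alpha-P_{S\setminus F}\alpha$, in either case
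$$\|P_F\alpha\|_H\le\big(1+(N-1)\sqrt{\kappa_0}\,U(\lfloor N/2\rfloor)\big)\|\alpha\|_H\le U(N)\|\alpha\|_H .\qquad\blacksquare$$

### A.2 Proof of Theorem 1

A reset is always possible, because the restriction of $\pi^*$ is a feasible assignment of the atoms.

Whenever an instance moves in step 2, its group at least doubles. There are thus at most $l\log_2l$ such moves. Before the first reset, and between consecutive resets, some machine gains more than $l/(2K)$ instances through arrivals or these moves. So there are at most $2K(1+\log_2l)$ resets, each costing at most $l$. This gives the migration bound.

Let $J_1,\dots,J_K$ be the current parts and let $U=(l\sqrt{\kappa_0})^{\log_2l}$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\frac1K\|\alpha\|_H^2\le\sum_k\|P_{J_k}\alpha\|_H^2=\alpha^TH_{\pi_t}\alpha\le KU^2\|\alpha\|_H^2 .$$
Hence $\kappa(\pi_t)\le K^2U^2$. ∎

### A.3 Proof of Lemma 2

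Let $V_j\subseteq\mathbb R^Z$ consist of the restrictions of polynomials of degree at most $j$. Using Euclidean distance, define a symmetric matrix $\Gamma$ by
$$g^T\Gamma g=\|g\|^2+\sum_{j=0}^{c-1}(\kappa_0^{j+1}-\kappa_0^j)\operatorname{dist}(g,V_j)^2 .$$
Then $I\preceq\Gamma\preceq\kappa_0^cI$. Let $M$ be the diagonal part of $\Gamma$ and set $G=M^{-1/2}\Gamma M^{-1/2}$. This is a Gram matrix of unit vectors, and $G\succeq\lambda I$.

*Part 1.* The matrix $D$ is orthogonal and maps $V_{j-1}$ into $V_j$. Therefore $\operatorname{dist}(Dg,V_j)\le\operatorname{dist}(g,V_{j-1})$ for $j\ge1$. Also $\operatorname{dist}(Dg,V_0)\le\|g\|$. Substituting these bounds gives $D\Gamma D\preceq\kappa_0\Gamma$. Since $D$ commutes with $M$, the claim follows.

*Part 2.* Let $g\in\{0,1\}^Z$ indicate the vectors on machines in $Q$. Identify binary vectors with subsets of $\Sigma$. The multilinear polynomial of degree less than $c$ that agrees with $g$ on sets of size less than $c$ is
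$$p(z)=\sum_{S\subseteq z,\ |S|<c}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}g(T).$$

Suppose that $g(z)\ne p(z)$ for some $z\in Z$. The difference is then a nonzero integer. As a linear functional of $g$, it vanishes on $V_{c-1}$, and the absolute values of its coefficients sum to at most $1+|Z|^2$. It follows that $\operatorname{dist}(g,V_{c-1})\ge1/(2|Z|^2)$.

Take $\alpha=M^{1/2}\mathbf 1$ on the gadget and zero elsewhere. Let $F$ be the set of instances on machines in $Q$. Since $\mathbf 1\in V_0$, $\lambda I\preceq G$, and $\kappa_0\ge2$,
$$\|\alpha\|_H^2\le2|Z|,\qquad\|P_F\alpha\|_H^2\ge g^T\Gamma g\ge\frac{\kappa_0^c}{8|Z|^4}.$$
By (2), this contradicts the hypothesis. Thus $p=g$ on $Z$.

Finally, the multilinear reduction of $p^2-p$ has degree at most $2c$ and vanishes on $\mathcal B(\Sigma)$. It is therefore zero, so $p$ is Boolean on the whole cube. ∎

### A.4 Proof of Lemma 3

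**Construction.** Identify the main alphabet $\Sigma$ with a field. Let $\Omega$ be the multiset of vectors $(\operatorname{Tr}g(a))_{a\in\Sigma}$, where $g$ ranges over the polynomials of degree less than $2c$ over this field. It has $|\Sigma|^{2c}$ members. Any set of at most $2c$ coordinates of a uniform member is uniformly distributed.

We place the following gadgets in mutually orthogonal subspaces.

- Each node $v$ has a gadget on $\mathcal B(\Sigma_v)$. For a main node, we also include the members of $\Omega$ in its set $Z$.
- Each arc $(v,u,\varphi)$ has a gadget on $\mathcal B(\Sigma_v)\cup\{z\circ\varphi:z\in\mathcal B(\Sigma_u)\}$.

To *link* two vectors $x,x'$ from different gadgets, we add the unit-norm instance $(x+x')/\sqrt2$. Each arc $(v,u,\varphi)$ receives two kinds of links:

- For $z\in\mathcal B(\Sigma_v)$, link the point $z$ of the arc gadget to the point $z$ of node $v$.
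- For $z\in\mathcal B(\Sigma_u)$, link the point $z\circ\varphi$ of the arc gadget to the point $z$ of node $u$.

Each gadget has at most $R$ points, and each arc has at most $R$ links. By (4), these instances number at most $l/(50K)$. They arrive when their node or arc is added.

In the initial phase we also add *copies*. For each main node and each member $z$ of $\Omega$, we add the same number of duplicates of the corresponding point. Choose this number as large as possible subject to the total $W$ being at most $1.9l/K$. By (4), $W\ge1.89l/K$.

**Part 1.** Let $(a_v)$ be a labeling. In the gadget of node $v$, and in the gadget of each arc leaving $v$, send the point $z$ to machine $1+z(a_v)$. The two ends of every link receive the same machine, and we put the link instance there too. Each copy follows its original.

Let $D$ be the diagonal sign matrix of this two-part partition. Every instance is a linear combination of gadget points on its own machine, and different gadgets are orthogonal. Lemma 2(1) therefore gives $\|XD\alpha\|^2\le\kappa_0\|X\alpha\|^2$, so $DHD\preceq\kappa_0H$. Conjugating by $D$ gives $H\preceq\kappa_0DHD$. Since $H_\pi=(H+DHD)/2$,
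$$\frac{1+\kappa_0^{-1}}2H\preceq H_\pi\preceq\frac{1+\kappa_0}2H .$$
Thus $\kappa(\pi)\le\kappa_0$.

The copies split equally between machines 1 and 2, so each holds at most $0.97l/K$ instances. Complete the stream with orthonormal vectors orthogonal to all previous instances, and use them to fill every machine to $l/K$. The displayed inequalities remain valid.

**Part 2.** Suppose that the ends $x,x'$ of a link are on different machines. One of them is then the only one of the three instances on its machine. The coefficient vector $(1,1,-\sqrt2)$ on these instances has squared $H$-norm $4\lambda$. Its projection onto that machine has squared $H$-norm at least $1$. By (2), $\kappa_{\min}\ge\kappa_0^c/4$, contradicting (3). The vector $(1,-1)$ shows in the same way that each copy stays with its original.

Since $16R^5\le l$ for large $l$, Lemma 2(2) supplies a Boolean function for every gadget. On an arc $(v,u,\varphi)$, the links show that the arc's function agrees with $p_v$ on $\mathcal B(\Sigma_v)$. By the degree bound, it equals $p_v$ everywhere. The links then show that $p_v^\varphi=p_u$ on $\mathcal B(\Sigma_u)$, and hence everywhere. We obtain a $c$-solution.

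By the independence property of $\Omega$, the fraction of copies on machines in $Q$ is $\mathbb E_u\mathbb E\,p_u$. No machine holds more than $3l/(2K)\le4W/5$ copies. If one holds at least $W/5$, let $Q$ consist of that machine. Otherwise add machines to $Q$ until their total first reaches $W/5$. This proves (5).

**Part 3.** The function $(p_u-p'_u)^2$ has degree at most $2c$, so its average over $\Omega$ equals its average over the cube. Exactly $W\Delta(p,p')$ copies therefore enter or leave $Q$, and $W\ge l/K$. ∎

### A.5 Proof of Lemma 4

Consider a decision tree on $y\in\{0,1\}^\Sigma$ of depth at most $4c^4+1$ that never repeats a query. For fixed $\varphi$, call a leaf *good* if $\varphi$ is injective on the coordinates queried along its path.

A good leaf at depth $k$ is reached with probability $2^{-k}$, both when $y$ is uniform and when $y=z\circ\varphi$ with $z$ uniform. The other leaves consequently have the same total probability $\beta(\varphi)$ under the two distributions. A union bound under the uniform distribution gives
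$$\mathbb E_\varphi\beta(\varphi)\le\binom{4c^4+1}2\eta\le\zeta .$$

For the first claim, use (F1) to build a tree that evaluates both $p$ and $p'$. Good leaves contribute equally to the two expectations. The other leaves contribute between $0$ and $\beta(\varphi)$ to each.

For the second claim, use a tree that queries $a$ and evaluates $p$ both at $y$ and at $y$ with coordinate $a$ flipped. Suppose that $z\circ\varphi$ reaches a good leaf. Flipping $z$ at $\varphi(a)$ changes only $a$ among the queried coordinates. Hence the leaf also determines correctly whether this flip changes $p^\varphi$. The two influences therefore differ by at most $\beta(\varphi)$. ∎

### A.6 Proof of Lemma 5

Choose $(h_1,h_2)$ uniformly and $\rho$ uniformly among nonzero vectors. Then $\rho_1h_1+\rho_2h_2$ is uniform. Define
$$F(h,j)=\Pr\big[(h_1,h_2)\in\mathcal A,\ \rho_1a_1+\rho_2a_2=j\ \big|\ \rho_1h_1+\rho_2h_2=h\big].$$
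We have $\sum_jF(h,j)\le1$. Rescaling $\rho$ shows that $F(rh,rj)=F(h,j)$ for $r\ne0$.

Call $(h,j)$ *popular* if $F(h,j)\ge\mu/(10L)$. Outcomes that are listed but not popular have total probability at most $\mu/10$. So do outcomes from $\mathcal A$ that are not listed. Conditional on $(h_1,h_2)\in\mathcal A$, the outcome is thus popular with probability at least $4/5$.

Now choose a uniform ordered basis $\rho,\rho'$ of $\mathbb F_q^2$. Each of $\rho,\rho',\rho+\rho'$ is uniform among nonzero vectors. With probability at least $2\mu/5$, the pair belongs to $\mathcal A$ and all three outcomes are popular. The vectors $h,h'$ produced by $\rho,\rho'$ are independent and uniform, so
$$\Theta:=\mathbb E_{h,h'}\sum_{j,j'}F(h,j)F(h',j')F(h+h',j+j')\ge\frac{2\mu}5\left(\frac\mu{10L}\right)^3=\frac{\mu^4}{2500L^3}.$$
We may assume $\Theta>2/q$, since otherwise the conclusion is trivial.

Put $\chi(j)=(-1)^{\operatorname{Tr}j}$ and $\widehat F(v,r)=\mathbb E_h\sum_jF(h,j)\chi(rj+h^Tv)$. Fourier inversion and Parseval's identity give
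$$\Theta=\frac1q\sum_{v,r}\widehat F(v,r)^3,\qquad\frac1q\sum_{v,r}\widehat F(v,r)^2=\mathbb E_h\sum_jF(h,j)^2\le1 .$$
The terms with $r=0$ contribute at most $1/q$ to $\Theta$, because $\sum_v\widehat F(v,0)^2\le1$. Hence $\widehat F(rs,r)\ge\Theta-1/q$ for some $r\ne0$ and some $s\in\mathbb F_q^m$.

By scale invariance, $\widehat F(rs,r)$ is the same for all $r\ne0$. The average of $\chi(r(j+h^Ts))$ over these $r$ is $1$ if $j=h^Ts$ and is negative otherwise. Therefore
$$\mathbb E_hF(h,h^Ts)\ge\Theta-1/q .$$
The left side is the probability that $(h_1,h_2)\in\mathcal A$ and
$$\rho_1(a_1-h_1^Ts)+\rho_2(a_2-h_2^Ts)=0.$$
Unless both differences vanish, this equation holds for at most a $1/q$ fraction of the nonzero $\rho$. The lemma follows. ∎

### A.7 Proof of Theorem 2

**Parameters.** Let $b=\lceil20/\epsilon\rceil$. Let $q$ be a power of two between $(\log l)^C$ and $2(\log l)^C$, where $C=C(\epsilon)$ is chosen below. Let $m$ be the largest integer with $q^m\le l^{\epsilon/10}$. For large $l$, we have $q^{mb}\ge l$. We take $\delta\le1$, so $c,m\le\log l$.

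Define
$$\zeta=\frac{10c^8}q,\qquad\gamma=\frac1{4c^4},\qquad L=8(\log l)^5,\qquad\mu_0=\frac12,\qquad\mu_{i+1}=\frac{\mu_i^4}{5000L^3}.$$
Both $\mu_b$ and $\gamma$ are at least a negative power of $\log l$ whose exponent depends only on $\epsilon$. Choose $C$ so that, for large $l$,
$$2/q\le\mu_b,\qquad(2m+1)\zeta\le\mu_b\gamma/100 . \tag{6}$$

All alphabets below have size at most $q^{2b}(m+1)$. Choose $\delta$ so small that $R\le l^{\epsilon/10}$. We use $T=\lfloor l^{1-\epsilon/2}\rfloor$ phases after the initial one. The initial network has $O(q^{2m+2})$ nodes and arcs, and each later phase adds $O(mq^{m+1})$. Thus (4) holds.

**Initial network.** The main nodes are the vectors $h\in\mathbb F_q^m$, with alphabet $\mathbb F_q^b$. For every pair $(h_1,h_2)$, add a node with alphabet $(\mathbb F_q^b)^2$. For each nonzero $\rho\in\mathbb F_q^2$, give it an arc to $\rho_1h_1+\rho_2h_2$ with the map
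$$(a_1,a_2)\mapsto\rho_1a_1+\rho_2a_2 .$$
For random $\rho$, two distinct labels collide with probability at most $1/q$.

Every matrix $S\in\mathb F_q^{m\times b}$ gives a labeling: the node $h$ receives $h^TS$, and the node $(h_1,h_2)$ receives $(h_1^TS,h_2^TS)$. Each phase will exclude at most one matrix. Since $T<q^{mb}$, the network always has a labeling. By Lemma 3(1), the algorithm must therefore hold an acceptable partition at the end of every phase.

**Finding a matrix.** Consider the partition before a phase. Choose $Q$ as in Lemma 3(2), and let $p$ be the resulting $c$-solution. Write $\theta_v=\mathbb Ep_v$ and $\bar\theta=\mathbb E_h\theta_h\in[1/5,4/5]$.

A uniform pair $(h_1,h_2)$ and a uniform basis $\rho,\rho'$ produce independent uniform main nodes $h,h'$. By Lemma 4 with both functions equal to $p_{(h_1,h_2)}$, each of $\theta_h$ and $\theta_{h'}$ is at expected distance at most $\zeta$ from $\theta_{(h_1,h_2)}$. It follows that
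$$\mathbb E|\theta_h-\bar\theta|\le2\zeta,\qquad\mathbb E|\theta_{(h_1,h_2)}-\bar\theta|\le3\zeta .$$
For large $l$, at least half of the pair nodes therefore have variance at least $1/8$. Let $\mathcal A$ be the set of these pairs. By (F3), each has a label $(a_1,a_2)$ of influence at least $\gamma$. Fix one such label for each pair in $\mathcal A$.

At each main node, list the labels with influence at least $\gamma/2$. By (F2), there are at most $2c/\gamma\le L$ of them. For each pair in $\mathcal A$, Lemma 4 and Markov's inequality show that $\rho_1a_1+\rho_2a_2$ is listed at $\rho_1h_1+\rho_2h_2$, except with probability at most $2\zeta/\gamma\le1/10$.

Apply Lemma 5 to the first coordinates of these labels and lists, and keep only the pairs explained by the resulting vector. Repeat on the remaining pairs for coordinates $2,\dots,b$. By (6), the density after $i$ steps is at least $\mu_i$. The $b$ vectors form the columns of a matrix $S^*$ such that
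$$(a_1,a_2)=(h_1^TS^*,h_2^TS^*)$$
on a set of pairs of density at least $\mu_b$. One more application of Lemma 4 gives
$$\mathbb E_h\operatorname{Inf}_{h^TS^*}(p_h)\ge\mu_b\gamma-\zeta . \tag{7}$$

**Excluding the matrix.** The new phase counts the rows in which a matrix differs from $S^*$ and forbids the count zero. Write $S_i^*$ for the $i$-th row, $e_i$ for the $i$-th unit vector of $\mathbb F_q^m$, and $\mathbb Z_{m+1}$ for the integers modulo $m+1$. For every $h\in\mathbb F_q^m$, add these nodes:

| Node | Range | Alphabet |
|---|---|---|
| $A_{h,i}$ | $0\le i\le m$ | $\mathbb F_q^b\times\mathbb Z_{m+1}$ |
| $B_{h,i}$ | $1\le i\le m$ | $\mathbb F_q^b\times\mathbb F_q^b\times\mathbb Z_{m+1}$ |
| $E_h$ | | $\mathbb F_q^b\times(\mathbb Z_{m+1}\setminus\{0\})$ |

Add the following arcs, for all $h$, all $1\le i\le m$, and all $r\in\mathbb F_q$:
$$\begin{aligned}
h&\to A_{h,0}:& j&\mapsto(j,0),\\
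B_{h,i}&\to A_{h+re_i,\,i-1}:&(j,\xi,\sigma)&\mapsto(j+r\xi,\ \sigma),\\
B_{h,i}&\to A_{h+re_i,\,i}:&(j,\xi,\sigma)&\mapsto(j+r\xi,\ \sigma+\mathbf 1[\xi\ne S_i^*]),\\
E_h&\to A_{h,m}:&(j,\sigma)&\mapsto(j,\sigma).
\end{aligned}$$

The labeling given by any $S\ne S^*$ extends to these nodes. Let $\sigma_i$ count the first $i$ rows in which $S$ and $S^*$ differ. Give $A_{h,i}$ the label $(h^TS,\sigma_i)$, give $B_{h,i}$ the label $(h^TS,S_i,\sigma_{i-1})$, and give $E_h$ the label $(h^TS,\sigma_m)$. The last label is allowed because $1\le\sigma_m\le m$.

**Cost of the phase.** Let $p'$ be the $c$-solution after the phase, with the same $Q$. Put
$$I_i=\mathbb E_h\operatorname{Inf}_{(h^TS^*,0)}(p'_{A_{h,i}}).$$
The first family of arcs is injective, so $I_0=\mathbb E_h\operatorname{Inf}_{h^TS^*}(p'_h)$. The last family omits all labels with counter zero, so $I_m=0$.

In each of the two middle families, distinct labels collide with probability at most $1/q$ over $r$. Indeed, if their pairs $(j,\xi)$ differ, at most one $r$ makes the first components of their images equal. If the pairs agree, their counters differ both before and after the map.

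Both families send $(h^TS^*,S_i^*,0)$ to $((h+re_i)^TS^*,0)$. Since $h+re_i$ is uniform, Lemma 4 shows that $I_{i-1}$ and $I_i$ are each within $\zeta$ of
$$\mathbb E_h\operatorname{Inf}_{(h^TS^*,S_i^*,0)}(p'_{B_{h,i}}).$$
Consequently,
$$\mathbb E_h\operatorname{Inf}_{h^TS^*}(p'_h)\le2m\zeta . \tag{8}$$

The influences of a coordinate on two Boolean functions differ by at most twice the probability that the functions disagree. Equations (6)–(8) therefore give $\Delta(p,p')\ge\mu_b\gamma/4$. By Lemma 3(3), the total number of migrations is at least
$$T\cdot\frac lK\cdot\frac{\mu_b\gamma}4\ge l^{2-\epsilon}$$
for large $l$. Lemma 3(1) completes the stream to an admissible one. ∎

### A.8 Proof of Theorem 3

**Construction.** Let $q$ be a power of two between $(\log l)^{10}$ and $2(\log l)^{10}$. Let $m$ be the largest integer with $q^m\le l^{1/10}$. For a small absolute $\delta$ and large $l$, we have $m\ge\delta\Lambda$, $d<q$, and
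$$\zeta:=10c^8d/(q-1)=o(1).$$

The main nodes are the points $u\in\mathbb F_q^m$, with alphabet $\mathbb F_q$. The initial network also has a node for each affine line $\ell$. Its alphabet $\Sigma_\ell$ consists of the polynomials of degree at most $d$ on that line. It has an arc to each $u\in\ell$, given by evaluation at $u$.

The polynomials of total degree at most $d$ on $\mathbb F_q^m$ form a space of functions of dimension $T=\binom{m+d}d$. Choose points $u_1,\dots,u_T$ whose evaluation functionals form a basis of the dual space. Draw a uniform polynomial $g$ from the space. Then $g(u_1),\dots,g(u_T)$ are independent and uniform.

In phase $i$, add one node for each line $\ell$ through $u_i$. Its alphabet consists of the members of $\Sigma_\ell$ that take the value $g(u_i)$ at $u_i$. Give it evaluation arcs to all points of $\ell\setminus\{u_i\}$.

The restrictions of $g$ form a labeling. There are $O(q^{2m+1})$ nodes and arcs, and all alphabets have size at most $q^{d+1}$. Since $cd\le\delta\Lambda$, condition (4) holds for small $\delta$. Lemma 3 thus gives a distribution over admissible streams, independent of the algorithm's coins.

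**One phase.** Fix the coins and the first $i-1$ revealed values, and suppose that the partition before phase $i$ is acceptable. Choose $Q$ and $p$ satisfying (5), and write $\theta_v=\mathbb Ep_v$.

Two distinct polynomials of degree at most $d$ agree at no more than $d$ points of a line. Take two random distinct points $u,u'$ and the line $\ell$ through them. Given $\ell$, each point is uniform on it, so Lemma 4 gives $\mathbb E|\theta_u-\theta_{u'}|\le2\zeta$. The same bound holds for independent $u,u'$. Together with (5), this yields
$$\mathbb E_u\operatorname{Var}(p_u)\ge4/25-2\zeta . \tag{9}$$

Suppose that two different values of $g(u_i)$ both lead to acceptable partitions. Let $p'$ and $p''$ be their $c$-solutions for $Q$. For a line $\ell$ through $u_i$, view the two functions at its new node as functions on $\{0,1\}^{\Sigma_\ell}$. They depend on disjoint sets of coordinates, so their covariance is zero.

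Evaluation at a uniform $u\in\ell\setminus\{u_i\}$ has collision probability at most $d/(q-1)$. Applying Lemma 4 to the product and to the two means gives
$$\mathbb E_{u\in\ell\setminus\{u_i\}}\big|\operatorname{Cov}(p'_u,p''_u)\big|\le3\zeta . \tag{10}$$
These punctured lines partition $\mathbb F_q^m\setminus\{u_i\}$. Also, for Boolean functions,
$$\big|\operatorname{Var}(p_u)-\operatorname{Cov}(p'_u,p''_u)\big|\le\Pr[p_u\ne p'_u]+\Pr[p_u\ne p''_u].$$
Averaging over $u$ and using (9) and (10), we obtain
$$\Delta(p,p')+\Delta(p,p'')\ge4/25-5\zeta-q^{-m}>1/8 .$$
Hence at most one value of $g(u_i)$ leads to an acceptable partition whose $c$-solution is at distance less than $1/16$ from $p$.

**Total cost.** Over the stream and the coins, the partitions before and after phase $i$ are both acceptable with probability at least $1/3$. The exceptional value occurs with probability at most $1/q$. By Lemma 3(3), the phase has expected cost at least $(1/3-1/q)W/16$, where $W\ge1.89l/K$ is the number of copies in A.4. For large $l$, this is at least $l/(40K)$.

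Finally, $T\ge(m/d)^d\ge(\delta\Lambda/d)^d$. Summing over the phases and choosing a stream whose expected cost is at least the average proves the theorem. ∎

### A.9 Proof of Corollary 1

By Theorem 2, there are an admissible stream and a time at which $\kappa_{\min}(\pi_t)\ge\kappa_0^c/l$.

Let $\kappa=\operatorname{cond}(B^{-1}H)$. By the classical Kantorovich inequality, an exact line search step multiplies the dual suboptimality by at most
$$\left(\frac{\kappa-1}{\kappa+1}\right)^2\le e^{-4/(\kappa+1)} .$$
This proves the upper bound for $\pi^*$.

For the lower bound we may assume $\kappa>1$. Let $v_1,v_2$ be $B$-orthonormal eigenvectors of $B^{-1}H/\lambda$ for its extreme eigenvalues $\mu<L$, and take $y=B(v_1+v_2)$. At zero, the two components of the preconditioned gradient have equal magnitude, so the exact step size is $2/(L+\mu)$.

This step multiplies the two components by $(\kappa-1)/(\kappa+1)$ and by its negative. Their magnitudes remain equal, so the same happens at every iteration. The suboptimality is therefore multiplied each time by exactly
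$$\left(\frac{\kappa-1}{\kappa+1}\right)^2\ge e^{-4/(\kappa-1)} .$$
Since $\kappa\ge\kappa_0^c/l$, the stated iteration bound follows. ∎
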